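# The worst case of the time-indexed relaxation for total weighted tardiness with release dates and equal-length jobs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $n$ equal-length jobs with release dates on $m$ identical machines, with total weighted tardiness as the objective. Van den Akker, Diepen, and Hoogeveen showed that the time-indexed LP-relaxation is exact unless there is a complicating pair, in which one job has an earlier release date, a later due date, and a larger weight than the other. We ask how much the relaxation can lose when such pairs are present. If no job is the lighter job of more than $\Delta$ complicating pairs, then every fractional solution can be converted in polynomial time into a schedule that costs at most $\Delta+1$ times as much. The supremum of the integrality ratio is exactly $\Delta+1$, and over instances with $n$ jobs it is exactly $n$, both already on one machine. When $m$ is part of the input and $\Delta\ge1$ is fixed, achieving any smaller factor is NP-hard under the Unique Games Conjecture. We also give a branching rule that needs at most $2^\kappa$ linear programs for $\kappa$ complicating pairs, and we determine the worst-case ratio for the weighted number of late jobs.

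**Keywords** Equal processing times · Weighted tardiness · Time-indexed formulation · Integrality gap · Approximation

## 1 Introduction

We are given jobs $J_1,\ldots,J_n$ and $m$ identical machines. Every job needs one machine for an uninterrupted period of length $p$. Job $J_j$ has a release date $r_j$, a due date $d_j$, and a weight $w_j\ge0$, and all data are integral. Completing $J_j$ at time $t$ costs

$$f_j(t)=w_j\max\{0,t-d_j\},$$

and we want a feasible schedule of minimum total cost. In the notation of Graham et al. (1979) this is the problem $P|r_j,p_j=p|\sum w_jT_j$.

Several special cases are well understood. Baptiste (2000) solves the case of equal weights by dynamic programming when $m$ is fixed. Brucker and Kravchenko (2008) use linear programming to minimize total weighted completion time for any $m$. Dürr and Hurand (2011) explain results of this type by first choosing time slots and then assigning the jobs to them. On the negative side, Heeger and Molter (2025) prove that minimizing the number of late jobs is NP-hard when $m$ is part of the input.

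The work closest to ours is that of van den Akker et al. (2010), who build on Verma and Dessouky (1998). They show that the time-indexed LP-relaxation has the same value as the scheduling problem if there are no *complicating pairs* of jobs. They also give an instance with one such pair in which the two values are 3 and 5. In their experiments on weighted tardiness, the average gap stays below 0.1% for every group of instances.

This raises the question of what a complicating pair can cost. We are not aware of an earlier worst-case analysis of the relaxation for these instances. Let $\Delta$ be the largest number of complicating pairs in which one and the same job is the lighter job. We show that the worst-case ratio is exactly $\Delta+1$, so that the theorem of van den Akker et al. is the case $\Delta=0$. For example, any number of disjoint complicating pairs costs at most a factor 2, whereas a single light job can push the ratio arbitrarily close to $n$. The upper bound comes with a polynomial algorithm. If $m$ is part of the input, then its guarantee is the best possible for every fixed $\Delta$, assuming the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$.

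The paper is organized as follows. Section 2 recalls the formulation. Section 3 contains the conversion algorithm and its analysis, and Sect. 4 gives single-machine instances for which the analysis is tight. In Sect. 5 we derive a branching rule with a bounded search tree, and in Sect. 6 we treat the weighted number of late jobs. Section 7 contains the hardness results for parallel machines. We conclude in Sect. 8.

## 2 Problem formulation

We use the formulation of van den Akker et al. (2010). Put

$$G=\{r_j+p\mid 1\le j\le n\},\qquad K=\{r_j+lp\mid 1\le j\le n,\ 2\le l\le n\},$$

and let $A_j=\{r_j+p\}\cup\{t\in K\mid t>r_j+p\}$. In a left-aligned schedule the completion time of $J_j$ belongs to $A_j$. With $x_{j,t}$ denoting the fraction of $J_j$ that is completed at time $t$, the LP-relaxation reads

$$\min\ c(x)=\sum_{j=1}^n\sum_{t\in A_j}f_j(t)\,x_{j,t}$$

subject to $x\ge0$ and

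$$\sum_{t\in A_j}x_{j,t}=1\quad\text{for all } j,\tag{1}$$

$$\sum_{j=1}^n\ \sum_{s\in A_j,\ t-p<s\le t}x_{j,s}\le m\quad\text{for all } t\in K\cup G.\tag{2}$$

We write LP for its optimal value and OPT for the cost of an optimal schedule, so that $\mathrm{LP}\le\mathrm{OPT}$. All fractional solutions are assumed to be rational.

**Definition 1** Job $J_i$ *encloses* job $J_j$ if $r_i<r_j$, $d_i>d_j$, and $w_i>w_j$. We let $\Delta_j$ be the number of jobs that enclose $J_j$, and we put $\Delta=\max_j\Delta_j$ and $\kappa=\sum_j\Delta_j$.

Two jobs form a complicating pair precisely when one encloses the other, so $\kappa$ is the number of complicating pairs. Note that enclosing is a transitive relation and that $\Delta\le n-1$.

## 3 Converting fractional solutions

Let $x$ be a feasible solution of the LP-relaxation, and let

$$Y(t)=\sum_{j=1}^n\ \sum_{s\in A_j,\ s\le t}x_{j,s}$$

be the fractional number of jobs completed by time $t$. For $\theta\in(0,1]$ we define $n$ *slots* by their completion times

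$$t_k(\theta)=\min\{t\mid Y(t)\ge k-1+\theta\},\qquad k=1,\ldots,n.$$

The idea of reading slots from a cumulative profile and filling them afterwards is due to earlier work; see Brucker and Kravchenko (2008) and Dürr and Hurand (2011). Our contribution is the bound on the cost of filling them.

CONVERSION ALGORITHM

- List all $\theta\in(0,1]$ that are congruent modulo 1 to some $Y(t)$ with $t\in K\cup G$.
- For each listed $\theta$, find a cheapest one-to-one assignment of the jobs to the slots $t_k(\theta)$ that respects the release dates.
- Take the best of these assignments, and distribute its slots cyclically over the machines.

The algorithm solves $\mathcal O(n^2)$ assignment problems. The value $\theta=1$ is listed, and an unlisted value has the same slots as the next larger listed one. Hence the algorithm in effect minimizes over all $\theta\in(0,1]$.

**Lemma 1** *Slots on the same machine do not overlap.*

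*Proof* Let $t=t_{k+m}(\theta)$. If $t-p<t_k(\theta)$, then $Y(t-p)<k-1+\theta$, whereas $Y(t)\ge k+m-1+\theta$. This contradicts (2). □

The rest of this section serves only the analysis. Choose a positive integer $Q$ such that $Qx$ is integral. We call the integers $1,\ldots,nQ$ *cells*, and give cell $z$ the time

$$\tau_z=\min\{t\mid Y(t)\ge z/Q\}.$$

For $e\in\{1,\ldots,Q\}$, the $n$ cells congruent to $e$ modulo $Q$ are called *$e$-cells*. Their times are exactly the slots for $\theta=e/Q$.

A *labelling* $\pi$ gives each cell to a job, in such a way that every job $J_j$ receives $Q$ cells, all with time at least $r_j+p$. Its cost is $\frac1Q\sum_z f_{\pi(z)}(\tau_z)$. Giving $Qx_{j,t}$ of the cells with time $t$ to $J_j$ yields a labelling of cost $c(x)$.

### 3.1 Restricting the double nestings

**Definition 2** A labelling is *tidy* if, whenever cells $z_1<z_2<z_3<z_4$ belong to $J_u,J_v,J_u,J_v$ with $u\ne v$, job $J_u$ encloses $J_v$ and $\tau_{z_2}\le d_u$.

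The exchanges in the next proof are those of van den Akker et al. (2010, Lemmas 4 and 5). We use a perturbation, in the spirit of Verma and Dessouky (1998), to settle all pairs of jobs at once.

**Lemma 2** *There is a tidy labelling of cost at most $c(x)$.*

*Proof* Number the jobs by nondecreasing due date, breaking ties by nonincreasing weight. For $\varepsilon>0$, let the perturbed cost of giving cell $z$ to $J_j$ be

$$\tilde c_j(z)=f_j(\tau_z+\varepsilon z)-\varepsilon jz/n .$$

There are finitely many labellings. Therefore, if $\varepsilon$ is small enough, a labelling $\pi$ of minimum perturbed cost also has minimum original cost. The perturbed costs have the following property.

(∗) For $u>v$, the function $\tilde c_u-\tilde c_v$ is strictly decreasing on an initial segment $I_{uv}$ of the cells, and strictly increasing on the remaining cells.

Indeed, $f_u-f_v$ is nonincreasing up to time $d_u$ and has slope $w_u-w_v$ afterwards. The linear terms lower $\tilde c_u-\tilde c_v$ by an amount strictly between 0 and $\varepsilon$ per cell. If $w_u\le w_v$, then $I_{uv}$ consists of all cells. If $w_u>w_v$, then we take $I_{uv}=\{z\mid\tau_z+\varepsilon z\le d_u\}$, since beyond this segment $f_u-f_v$ grows by at least $\varepsilon$ per cell.

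Suppose that in $\pi$ the cells $z_1<z_2<z_3<z_4$ belong to $J_u,J_v,J_u,J_v$, and put $g=\tilde c_u-\tilde c_v$. Exchanging the jobs of $z_2$ and $z_3$, or those of $z_3$ and $z_4$, violates no release date. Hence

$$g(z_3)\le g(z_2)\quad\text{and}\quad g(z_3)\le g(z_4).\tag{3}$$

If $u<v$, then (∗) gives $g(z_2)<g(z_3)$ when $z_3\in I_{vu}$, and $g(z_4)<g(z_3)$ otherwise. Both contradict (3), so $u>v$. Now (∗) and (3) give $z_2\in I_{uv}$ and $z_4\notin I_{uv}$.

It follows that $g(z_2)<g(z_1)$, so exchanging the jobs of $z_1$ and $z_2$ would be an improvement. This exchange must be infeasible, which means that $r_u+p\le\tau_{z_1}<r_v+p$. Using only (∗), we have shown that

$$u>v,\qquad r_u<r_v,\qquad z_2\in I_{uv},\qquad z_4\notin I_{uv}.\tag{4}$$

The last statement implies $w_u>w_v$, and then our numbering gives $d_u>d_v$. Thus $J_u$ encloses $J_v$. Finally, $z_2\in I_{uv}$ gives $\tau_{z_2}\le d_u$. □

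### 3.2 Filling the slots

Fix a tidy labelling of cost at most $c(x)$. Let $\alpha_j$ and $\omega_j$ be the first and the last cell of $J_j$, and call the real interval $[\alpha_j,\omega_j]$ its *span*. We say that $J_i$ *outlasts* $J_j$ if $\omega_i>\omega_j$.

If no two jobs alternate, then every job owns exactly one $e$-cell, and we can put it there. In general this fails. Instead, we let $J_j$ draw up to $\Delta_j+1$ of its own cells, each of which is uniformly distributed when $e$ is uniform, and we derive a deadline from the latest of them. The draws are coordinated in such a way that all deadlines can be met together.

Define

$$P_j=\{\alpha_j\}\cup\{\alpha_i\mid J_i\text{ encloses }J_j\text{ and }\alpha_i<\alpha_j\},$$

so that $|P_j|\le\Delta_j+1$. For $a\in P_j$ put

$$s_j(a)=a-1+\bigl|\{z\mid a\le z\le\omega_j,\ \text{the job of cell }z\text{ outlasts }J_j\}\bigr|.$$

Given $e$, let $q\in\{1,\ldots,Q\}$ satisfy $s_j(a)+q\equiv e\pmod Q$. The *drawn cell* $z_j(a,e)$ is the $q$th cell of $J_j$. As $e$ runs through $1,\ldots,Q$, the drawn cell runs through all cells of $J_j$.

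Let $\delta_j$ be the last cell in the span of $J_j$ whose job outlasts $J_j$, and let $\delta_j=\alpha_j$ if there is no such cell. The *deadline* of $J_j$ is the cell

$$D_j(e)=\max\Bigl\{\delta_j,\ \max_{a\in P_j}z_j(a,e)\Bigr\}.$$

**Lemma 3** *For every $e$, the jobs can be assigned one-to-one to the $e$-cells so that each $J_j$ gets a cell in $[\alpha_j,D_j(e)]$.*

*Proof* The admissible cells of each job are the $e$-cells of an interval. By Hall's theorem it therefore suffices to show, for all cells $a\le b$, that $[a,b]$ contains at least $|S|$ $e$-cells, where

$$S=\{J_j\mid a\le\alpha_j,\ D_j(e)\le b\}.$$

Call $J_j\in S$ *closed* if $\omega_j\le b$, and *open* otherwise. Let $J_{j_1},\ldots,J_{j_l}$ be the open jobs, ordered so that $\omega_{j_1}>\cdots>\omega_{j_l}$. All their spans contain $b$.

For $h=1,\ldots,l$, take the union of the spans of the jobs in $S\setminus\{J_{j_1},\ldots,J_{j_{h-1}}\}$. The connected component of this union that contains $b$ has the form $[a_h,\omega_{j_h}]$. With $a_0=a$ and $a_{l+1}=b+1$, we have $a_0\le a_1\le\cdots\le a_{l+1}$.

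We first show that $a_h\in P_{j_h}$ for $h=1,\ldots,l$. Choose an inclusion-minimal family of the spans in the union that covers $[a_h,\omega_{j_h}]$, and order it from left to right. Its first member starts at $a_h$, and its last member is the span of $J_{j_h}$. Consecutive members, say of $J_u$ and $J_v$, satisfy $\alpha_u<\alpha_v<\omega_u<\omega_v$. Since the labelling is tidy, $J_u$ encloses $J_v$. By transitivity, the job that starts at $a_h$ either is $J_{j_h}$ or encloses it, as required.

For $h=1,\ldots,l$, let $E_h$ be the set of cells in $[a_h,b]$ whose job outlasts $J_{j_h}$, and let $q_h$ be the number of cells of $J_{j_h}$ up to and including $b$. Put $E_0=E_{l+1}=\emptyset$ and $q_0=0$, and define

$$\sigma_h=a_h-1+|E_h|,\qquad h=0,\ldots,l+1.$$

Then $\sigma_0=a-1$ and $\sigma_{l+1}=b$. For $1\le h\le l$ we have $\delta_{j_h}\le D_{j_h}(e)\le b$, so no job that outlasts $J_{j_h}$ has a cell in $(b,\omega_{j_h}]$. Therefore $\sigma_h=s_{j_h}(a_h)$. The drawn cell $z_{j_h}(a_h,e)$ is at most $b$, so it is among the first $q_h$ cells of its job. Consequently,

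$$\text{one of }\sigma_h+1,\ldots,\sigma_h+q_h\text{ is congruent to }e\text{ modulo }Q\qquad(1\le h\le l).\tag{5}$$

For $h=0,\ldots,l$, let $\gamma_h$ be the number of closed jobs whose first cell lies in $[a_h,a_{h+1})$. All cells of these jobs lie in that interval. For $h=l$ this holds because the jobs are closed. For $h<l$ it holds because $a_{h+1}$ is the left end of a component of a union that includes their spans. We claim that

$$\sigma_{h+1}\ge\sigma_h+q_h+Q\gamma_h\qquad(0\le h\le l).\tag{6}$$

To see this, let $F$ consist of the cells in $[a_h,a_{h+1})$ together with $E_{h+1}$, so that $|F|=\sigma_{h+1}-(a_h-1)$. The set $F$ contains the following three disjoint sets:

- the set $E_h$;
- the first $q_h$ cells of $J_{j_h}$ (no cells if $h=0$);
- the $Q\gamma_h$ cells of the closed jobs counted by $\gamma_h$.

For the third set this was just shown. A cell in one of the first two sets lies in $[a_h,b]$. If it is not below $a_{h+1}$, then $h<l$ and its job outlasts $J_{j_{h+1}}$, so it lies in $E_{h+1}$. This proves (6).

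By (6), the intervals $(\sigma_h,\sigma_h+q_h+Q\gamma_h]$ for $h=0,\ldots,l$ are disjoint and lie in $(a-1,b]$. The last $Q\gamma_h$ cells of interval $h$ include $\gamma_h$ $e$-cells. If $h\ge1$, then (5) provides one more. In total we find at least $l+\sum_h\gamma_h=|S|$ $e$-cells. □

**Theorem 1** *For any number of machines and any feasible solution $x$ of the LP-relaxation, the Conversion Algorithm finds in polynomial time a schedule of cost at most $(\Delta+1)\,c(x)$. In particular,*

$$\mathrm{OPT}\le(\Delta+1)\,\mathrm{LP}\le n\,\mathrm{LP}.$$

*Proof* If $\delta_j>\alpha_j$, then $\delta_j$ belongs to a job $J_i$ that outlasts $J_j$. The cells $\alpha_j<\delta_j<\omega_j<\omega_i$ then belong to $J_j,J_i,J_j,J_i$, and tidiness gives $f_j(\tau_{\delta_j})=0$. Hence $D_j(e)$ is either a drawn cell or a cell at which $J_j$ costs nothing. In both cases

$$f_j(\tau_{D_j(e)})\le\sum_{a\in P_j}f_j(\tau_{z_j(a,e)}).$$

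The assignment of Lemma 3 respects the release dates, and it costs at most $\sum_jf_j(\tau_{D_j(e)})$ because each $f_j$ is nondecreasing. Its average cost over $e=1,\ldots,Q$ is therefore at most

$$\sum_{j=1}^n(\Delta_j+1)\,\frac1Q\sum_{z:\ \pi(z)=j}f_j(\tau_z)\ \le\ (\Delta+1)\,c(x).$$

The algorithm does at least as well as the best of these assignments, and its schedule is feasible by Lemma 1. □

For $\Delta=0$ the algorithm turns any optimal fractional solution into an optimal schedule. It works for any $m$, and no double nestings have to be removed beforehand.

## 4 Worst-case instances

Let $m=1$, $n\ge2$, and $p\ge n$. Put

$$r_1=0,\qquad r_j=(j-2)p+n+1-j\quad(2\le j\le n),$$

$$d_j=np+n-1-j,\quad w_j=p\quad(j<n),\qquad d_n=(n-1)p+n-1,\quad w_n=1.$$

The release dates increase strictly, and $J_n$ is enclosed by every other job. Thus $\Delta=n-1$.

**Lemma 4** *In every schedule for this instance the last job is tardy, and $\mathrm{OPT}\ge p-n+1$.*

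*Proof* If $J_n$ is last, then it is completed no earlier than $np=d_n+p-n+1$. Suppose that $J_v$ is last, with $v<n$. The $n-v$ jobs $J_{v+1},\ldots,J_n$ precede it, and none of them starts before $r_{v+1}$. Hence $J_v$ is completed no earlier than $r_{v+1}+(n-v+1)p=d_v+1$, which costs at least $p$. □

**Lemma 5** *This instance has a feasible fractional solution whose only tardy part is a fraction $1/n$ of $J_n$, completed at time $d_n+p$.*

*Proof* For $v=1,\ldots,n$ we build a sequence $R_v$ of $n$ non-overlapping intervals of length $p$. Job $J_v$ is left out. Each $J_j$ with $j<v$ is completed at time $jp$, and each $J_j$ with $j>v$ at time $(j-1)p+n-v$. Finally, a second copy of $J_{v-1}$ is completed at time $np+n-v$, where $J_0$ stands for $J_n$. Table 1 shows the case $n=3$.

**Table 1** The sequences for $n=3$, with their completion times

| Sequence | First | Second | Third |
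|---|---|---|---|
| $R_1$ | $J_2$ at $p+2$ | $J_3$ at $2p+2$ | $J_3$ at $3p+2$ |
| $R_2$ | $J_1$ at $p$ | $J_3$ at $2p+1$ | $J_1$ at $3p+1$ |
| $R_3$ | $J_1$ at $p$ | $J_2$ at $2p$ | $J_2$ at $3p$ |

All release dates are respected. Each interval is part of a contiguous run of at most $n$ intervals whose first job, $J_1$ or $J_{v+1}$, starts at its release date. Hence every completion time of $J_j$ lies in $A_j$.

Give each interval of each sequence the value $1/n$. Every job is left out once and doubled once, so (1) holds. Constraint (2) holds because it holds for each sequence.

All first copies are completed by $d_n$, which is the smallest due date. For $v\ge2$ the second copy in $R_v$ is completed at $d_{v-1}$, and in $R_1$ it is completed at $d_n+p$. □

**Theorem 2** *The supremum of $\mathrm{OPT}/\mathrm{LP}$ over the instances with $\mathrm{OPT}>0$ and a given value of $\Delta$ is $\Delta+1$. Over those with a given number $n$ of jobs it is $n$. Both statements remain true if only single-machine instances are allowed.*

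*Proof* Theorem 1 gives the upper bounds and settles the cases $\Delta=0$ and $n=1$. By Lemmas 4 and 5 the instance above has ratio at least $n(p-n+1)/p$. This tends to $n=\Delta+1$ as $p$ grows. □

## 5 Branching rule

Van den Akker et al. (2010) branch on a complicating pair by giving the enclosing job either a later release date or a deadline. They give no bound on the size of the search tree. We obtain such a bound through two changes: we lower a due date instead of imposing a deadline, and we choose the pair so that no new complicating pair arises.

First replace every $d_j$ by $d'_j=\max\{d_j,r_j+p\}$. This changes the objective by a constant and creates no complicating pair. Indeed, if $J_i$ encloses $J_j$ afterwards, then $d'_i>d'_j\ge r_j+p>r_i+p$, and hence $d_i=d'_i>d_j$. We may thus assume that $d_j\ge r_j+p$ for all $j$.

If $\kappa>0$, then choose a job $J_j$ with $\Delta_j>0$, and let $J_i$ be a *heaviest* job enclosing it. Create two child nodes:

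- one in which $r_i$ is raised to $r_j$;
- one in which $d_i$ is lowered to $d_j$.

In both children the due date of $J_i$ is still at least its release date plus $p$.

**Theorem 3** *For any number of machines, an instance with $\kappa$ complicating pairs can be solved by applying the Conversion Algorithm to optimal solutions of at most $2^\kappa$ LP-relaxations.*

*Proof* A schedule for a child is feasible for the parent and costs no more there. Conversely, take a schedule for the parent. If $J_i$ starts at or after $r_j$, then the schedule is feasible for the first child, at the same cost. Otherwise $J_i$ is completed before $r_j+p\le d_j$, and the schedule has the same cost in the second child. So the better of the two children solves the parent.

In both children $J_i$ no longer encloses $J_j$, and it encloses no job that it did not enclose before. A job that encloses the modified $J_i$ would also enclose $J_j$ and be heavier than $J_i$, which is impossible. Hence $\kappa$ decreases in both children, and the tree has at most $2^\kappa$ leaves. Each leaf has $\Delta=0$ and is solved by Theorem 1. □

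## 6 A related objective function

For the weighted number of late jobs we have $f_j(t)=w_j$ if $t>d_j$, and $f_j(t)=0$ otherwise. Van den Akker et al. (2010) observe that the weights must then be dropped from the definition of a complicating pair. Accordingly, in this section $J_i$ encloses $J_j$ if $r_i<r_j$ and $d_i>d_j$. Let $\Delta'$ be the largest number of jobs that enclose one job in this sense.

**Theorem 4** *For $P|r_j,p_j=p|\sum w_jU_j$, the Conversion Algorithm finds a schedule of cost at most $(\Delta'+1)\,c(x)$. For every $n\ge2$ there is a single-machine instance with $n$ jobs and $\mathrm{OPT}/\mathrm{LP}=\Delta'+1=n$.*

*Proof* Given a tidy labelling, Sect. 3.2 uses only that enclosing is transitive, and that $f_j$ is nondecreasing and vanishes up to $d_j$. It therefore suffices to prove Lemma 2 again.

Number the jobs by nondecreasing due date, breaking ties by nondecreasing release date. Let $b_j$ be the number of cells with time at most $d_j$, and use the perturbed cost

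$$\tilde c_j(z)=f_j(\tau_z)+\varepsilon j\,|z-b_j|.$$

Let $u>v$, so that $b_u\ge b_v$. On the cells $z\le b_u$, the difference $f_u(\tau_z)-f_v(\tau_z)$ is nonincreasing, and the difference of the perturbations drops by at least $\varepsilon(u-v)$ per cell. On the cells $z>b_u$, the first difference is constant and the second grows by $\varepsilon(u-v)$ per cell. Thus (∗) holds with $I_{uv}=\{z\mid z\le b_u\}$, and (4) follows. From $u>v$ and $r_u<r_v$ our numbering gives $d_u>d_v$, and $z_2\in I_{uv}$ gives $\tau_{z_2}\le d_u$. So the labelling is tidy.

For the instance of Sect. 4, Lemmas 4 and 5 give $\mathrm{OPT}\ge1$ and $\mathrm{LP}\le1/n$, while $\Delta'=n-1$. □

## 7 Parallel identical machines

We return to total weighted tardiness and let $m$ be part of the input. Fix an integer $\Delta\ge1$. We show that the factor in Theorem 1 is then a limit for polynomial algorithms in general, assuming the Unique Games Conjecture of Khot (2002) and $\mathrm P\ne\mathrm{NP}$. A proof of that conjecture has recently been announced (OpenAI 2026); we keep it as an explicit hypothesis.

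A *deletion set* of an acyclic digraph is a set of vertices that meets every directed path on $\Delta+1$ vertices. We use the following consequence of Svensson (2013, Theorem 1.1).

**Lemma 6** (Svensson 2013) *Assume the Unique Games Conjecture. For every fixed $\Delta\ge1$ and $\varepsilon>0$, it is NP-hard to approximate the minimum size of a deletion set within a factor $\Delta+1-\varepsilon$.*

Let the vertices be $1,\ldots,\nu$, numbered so that $u<v$ for every arc $(u,v)$. A *ranking* gives each vertex $v$ a rank $\ell(v)\in\{0,\ldots,\Delta\}$, such that $\ell(u)<\ell(v)$ for every arc $(u,v)$ whose ends both have positive rank. The vertices of rank 0 form a deletion set. Conversely, every deletion set arises in this way: rank each remaining vertex by the number of vertices on a longest remaining path that ends in it.

The construction uses an idea of Heeger and Molter (2025): when all machines are kept busy, the starting times modulo $p$ can only increase, and so they can store information.

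Let $L$ be a positive integer, and put

$$M=\nu(L+4\Delta+4),\qquad p=2M,\qquad m=2\Delta\nu.$$

For each vertex $v$ let $B_v=(\nu-v)(L+4\Delta+4)+2\Delta+2$, and define

$$\lambda_{v,h}=B_v-2h\quad(1\le h\le\Delta+1),\qquad \rho_{v,h}=B_v+L+2h\quad(1\le h\le\Delta).$$

The numbers $\lambda_{v,h}$ and $\rho_{v,h}$ with $h\le\Delta$ are the *left* and *right tracks* of $v$. There are $m$ tracks, and any two differ by at least 2. If $u<v$, then all tracks of $v$ are smaller than all tracks of $u$.

Time is divided into *periods* $[qp,(q+1)p)$. A job of period $q$ with *window* $[a,b]$ has release date $qp+a$ and due date $qp+b+p$. It is thus on time if it starts at an *offset* between $a$ and $b$ from the beginning of its period. All windows will lie in $[0,M)$. A *filler* for track $o$ has window $[o,o+1]$. Every job has weight $M$ unless stated otherwise.

Each period has exactly $m$ jobs and is of one of three kinds.

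- A *plain period* has one filler for every track.
- The *arc period* $(u,v,h)$, for an arc $(u,v)$ and $1\le h\le\Delta$, has two jobs with windows $[\rho_{v,h}+1,\lambda_{u,h}]$ and $[\rho_{v,h},\lambda_{u,h}+1]$. It has one filler for every track other than $\rho_{v,h}$ and $\lambda_{u,h}$.
- The *vertex period* of $v$ has one filler for every track of the other vertices, and the following $2\Delta$ jobs:
  - a job $X_0$ of weight 1 with window $[\lambda_{v,1}+1,\lambda_{v,1}+1]$;
  - jobs $X_h$ with window $[\lambda_{v,h+1}+1,\rho_{v,h}]$, for $1\le h\le\Delta$;
  - jobs $Z_h$ with window $[\rho_{v,h-1},\rho_{v,h}]$, for $2\le h\le\Delta$.

The first and the last period are plain. In between we place, for $v=1,\ldots,\nu$ in turn, all arc periods of the arcs entering $v$, followed by the vertex period of $v$.

Only the jobs $X_0$ can be enclosed, and each of them is enclosed by exactly the jobs $X_1,\ldots,X_\Delta$ of its own period. Hence the instance has the prescribed value of $\Delta$, and $\kappa=\Delta\nu$.

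We say that a track $o$ is *prompt* in a period if a job starts there at offset $o$, and *delayed* if a job starts at offset $o+1$. In either case that job *uses* the track.

**Lemma 7** *A deletion set of size $k$ yields a schedule of cost at most $(L+2\Delta+2)k$.*

*Proof* Take a corresponding ranking, and reserve one machine for each track. All tracks are initially prompt, and a track that becomes delayed stays delayed, so the jobs on a machine do not overlap. Track $\lambda_{v,h}$ becomes delayed in the vertex period of $v$ if $h\le\ell(v)$. Track $\rho_{v,h}$ becomes delayed in the first arc period $(u,v,h)$ with $h\le\ell(u)$, if there is one. Every filler uses its own track.

Consider the arc period $(u,v,h)$. If $\lambda_{u,h}$ is delayed, then so is $\rho_{v,h}$. In that case the first of the two special jobs uses $\rho_{v,h}$ and the second uses $\lambda_{u,h}$. If $\lambda_{u,h}$ is prompt, then we assign them the other way round. In both cases the two jobs are on time.

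Consider the vertex period of $v$, and write $\ell=\ell(v)$. Job $X_h$ uses the delayed track $\lambda_{v,h+1}$ if $h<\ell$, and the prompt track $\lambda_{v,h}$ if $h>\ell$. This fills the left tracks. For the right tracks there are two cases.

- $\ell\ge1$. Every predecessor of $v$ has rank below $\ell$, so $\rho_{v,h}$ is prompt for all $h\ge\ell$. Job $X_\ell$ uses $\rho_{v,\ell}$. Job $Z_h$ uses $\rho_{v,h-1}$ if $h\le\ell$, and $\rho_{v,h}$ if $h>\ell$. All these jobs are on time.
- $\ell=0$. Each $Z_h$ uses $\rho_{v,h-1}$ and is on time. Job $X_0$ uses $\rho_{v,\Delta}$, and its tardiness is at most $\rho_{v,\Delta}-\lambda_{v,1}=L+2\Delta+2$. □

**Lemma 8** *From a schedule of cost $C$ we can find in polynomial time a deletion set of size at most $C/L$.*

*Proof* If $C\ge M$, then we take all vertices. So assume that $C<M$. Then all jobs of weight $M$ are on time, and every job starts in its own period.

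Sort the $m$ starting offsets of each period. The $i$th start of one period and the $i$th start of the next are $m$ places apart in the overall order. They are therefore at least $p$ time units apart, as otherwise $m+1$ jobs would overlap. Hence the $i$th offset never decreases from one period to the next. In the two plain periods it lies in $\{o,o+1\}$, where $o$ is the $i$th smallest track, and so it does in every period. It follows that each track is used exactly once per period, that a delayed track stays delayed, and that every filler uses its own track.

In the vertex period of $v$, the jobs $X_h$ and $Z_h$ therefore use the tracks of $v$. The jobs $Z_h$ take $\Delta-1$ of the right tracks, so exactly one job $X_\ell$ uses a right track. Put $\ell(v)=\ell$. If $\ell=0$, then $X_0$ has tardiness at least $L$. Thus at most $C/L$ vertices get the value 0. If $\ell\ge1$, then the following holds in this period.

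- The $\ell$ jobs $X_0,\ldots,X_{\ell-1}$ use left tracks at offsets at least $\lambda_{v,\ell}+1$. They must fill $\lambda_{v,1},\ldots,\lambda_{v,\ell}$, and so $\lambda_{v,\ell}$ is delayed.
- For $h\ge\ell$, the $h$ jobs $X_\ell,Z_2,\ldots,Z_h$ use right tracks at offsets at most $\rho_{v,h}$. They must fill $\rho_{v,1},\ldots,\rho_{v,h}$, and so $\rho_{v,h}$ is prompt.

Now let $(u,v)$ be an arc with $\ell(u),\ell(v)\ge1$, and put $h=\ell(u)$. Track $\lambda_{u,h}$ is still delayed in the arc period $(u,v,h)$. There the job with window $[\rho_{v,h}+1,\lambda_{u,h}]$ can only use $\rho_{v,h}$, which must then be delayed. This track is still delayed in the vertex period of $v$, and hence $h<\ell(v)$. So $\ell$ is a ranking. □

**Theorem 5** *Assume the Unique Games Conjecture, and let $m$ be part of the input. For every fixed $\Delta\ge1$ and $\varepsilon>0$, it is NP-hard to approximate $P|r_j,p_j=p|\sum w_jT_j$ within a factor $\Delta+1-\varepsilon$ on instances in which no job is enclosed by more than $\Delta$ jobs. This holds even with only two distinct weights.*

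*Proof* By Lemmas 7 and 8, a $\beta$-approximation for these instances gives a $\beta\bigl(1+(2\Delta+2)/L\bigr)$-approximation for the minimum deletion set. Choose a sufficiently large constant $L$ and apply Lemma 6. □

**Corollary 1** *If $m$ is part of the input, then $P|r_j,p_j=p|\sum w_jT_j$ is strongly NP-hard even when every job belongs to at most one complicating pair. Under the Exponential Time Hypothesis it cannot be solved in time $2^{o(\kappa)}$ times a polynomial in the input size.*

*Proof* Orient an undirected graph acyclically, and take $\Delta=1$ and $L=4\nu+1$. The complicating pairs are then disjoint, $\kappa=\nu$, and all numbers are polynomial in the size of the graph. The deletion sets are the vertex covers, and by Lemmas 7 and 8 their minimum size is $\lfloor\mathrm{OPT}/L\rfloor$. Vertex cover is NP-hard (Karp 1972), and under the Exponential Time Hypothesis it has no $2^{o(\nu)}$ algorithm (Impagliazzo et al. 2001). □

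Corollary 1 does not use the Unique Games Conjecture. Its second part shows that the exponent in Theorem 3 has the right order of growth.

## 8 Conclusion and further research

For total weighted tardiness with equal-length jobs, the worst case of the time-indexed relaxation is determined by the number $\Delta$ of jobs that enclose a single job. The ratio is at most $\Delta+1$ on any number of machines, and it approaches this value on one machine. When the number of machines is part of the input, $\Delta+1$ is also the approximation threshold for each fixed $\Delta$, under the assumptions stated in Sect. 7. Our hardness results make no statement about a fixed number of machines.

Two questions remain. First, the instances of Sect. 4 need $p\ge n$, while for $p=1$ the relaxation is an assignment problem and hence exact. Is the ratio bounded by a function of $p$ alone? Second, what is the worst-case ratio for total weighted late work? For that objective our exchange argument does not give the inequality $\tau_{z_2}\le d_u$ of Definition 2, and we prove no bound.
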